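# Minimax Regret Bounds of EXP-based Algorithms with Expert Advice and Sub-Gaussian Rewards of Unknown Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider bandits with $K$ arms, $N$ experts and $T$ rounds, where an adaptive adversary generates unbounded sub-Gaussian rewards of unknown scale $\sigma$. With $d=\min(K,N)$, we give an efficient algorithm whose regret, with probability $1-\delta$, is
$$O\Big(\sigma\sqrt{dT\big(\chi\ln N+\ln(1/\delta)\sqrt{\ln T}\big)}\Big).$$
Here $\chi=1$ for few experts and $\chi=\sqrt{\ln\ln T}$ for many. The change occurs at $N=\sqrt{dT}/\ln T$, up to powers of $\ln\ln T$. Outside this narrow window we prove matching lower bounds, in probability and in expectation, provided $d\ln(N/\delta)\le T^{1-\varepsilon}$. For stochastic and oblivious linear contextual bandits, $\chi=1$ is attainable for every $N$. The results improve the EXP4.P guarantee of Xu and Klabjan by polynomial factors in $N$ and $K$, and they improve the sub-Gaussian guarantees of later scale-free algorithms.

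## 1 Introduction

A contextual bandit is a repeated game in which a player receives advice from experts, pulls one arm, and sees only that arm's reward. The player must exploit the experts that have done well while exploring enough to notice a better one. EXP-type algorithms balance these goals through a learning rate and a confidence bonus, both calibrated to the size of the rewards. When rewards are unbounded and come in unknown units, the calibration must itself be learned.

Xu and Klabjan [1] analyze their algorithm EXP4.P under sub-Gaussian rewards. Their high-probability bound has leading term $\Delta K^{3/2}\sqrt{NT\ln(NT/\delta)}$, where $\Delta$ is a truncation level used to rescale the rewards. They take $\Delta=\ln T$ once $T$ exceeds a distribution-dependent threshold, and they require a uniform expert. Scale-free algorithms [10, 11, 12] need no truncation level, but they treat bandits without experts and pay for the largest reward in the game. Under Gaussian noise, this multiplies the entire regret by $\sqrt{\ln(KT)}$.

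We determine how an unknown scale interacts with the number of experts. Our algorithm, EXP4.SF, pays no such factor on $\ln N$ when the environment is oblivious or the experts are few. With many experts and an adaptive adversary it pays $(\ln\ln T)^{1/4}$, and we prove that every algorithm must. The proof constructs two environments of different scales whose observations have exactly the same law.

Section 2 reviews the literature, and Section 3 presents the algorithm and the main theorems. Appendix A states the lower bounds, Appendices B and C contain the proofs, and Appendix D summarizes the contribution and its limits.

## 2 Literature Review

For rewards in $[0,1]$, EXP4 has expected regret $O(\sqrt{KT\ln N})$ [2], and the high-probability rate $O(\sqrt{KT\ln(N/\delta)})$ is obtained in [3, 4]. McMahan and Streeter [5] replace $K$ by $\min(K,N)$, and we use their idea of exploring an arm according to the largest probability any expert gives it. The pseudo-regret rate is $\sqrt{KT\ln(N/K)}$ [6, 7]. Bacchiocchi, Cesari and Colomboni [8] show that a logarithm of the number of actions is necessary for realized regret against adaptive adversaries.

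For an unknown range, Hadiji and Stoltz [10] combine AdaHedge [9] with forced exploration, and Putta and Agrawal [11] give data-dependent bounds. The closest high-probability result is due to Chen and Zhang [12]. Without experts, they obtain $O(\ell_\infty\sqrt{KT\ln(K/\delta)})$, where $\ell_\infty$ is the largest absolute reward. For stochastic bandits, Genalti and Metelli [13] establish a polynomial price for an unknown moment bound, and Gupta, Sethi and Agrawal [14] study regret tails of scale-free policies.

Several of our tools come from earlier work. The learning rate is a variant of AdaHedge [9], and the variance bonus descends from [2, 3]. The quadratic correction rests on the inequality behind Prod [15]. Charging unseen large rewards to the exploration rate follows [12]. The lower bounds use the hidden atom of [10, 13] and the product construction of experts in [16].

## 3 Regret Bounds

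We begin with notation. Let $K,N\ge2$ and $T\ge16$, and put
$$d=\min(K,N),\qquad \Lambda=\ln T,\qquad L=\ln\ln T,\qquad N_*=\sqrt{dT}/\Lambda .$$

In round $t$ the environment, knowing the past, chooses probability vectors $\xi_{t,1},\dots,\xi_{t,N}$ on the arms and a law for the reward vector $r_t\in\mathbb R^K$. The player sees the advice and chooses a distribution $p_t$. Then $A_t\sim p_t$ and $r_t$ are drawn independently, and the player observes $Y_t=r_t(A_t)$. We write $\mathbb E_t$ for expectation given everything preceding these two draws, and $\mu_t=\mathbb E_tr_t$.

An environment has **scale $\sigma$** if, for all $t$, $a$ and $\lambda\in\mathbb R$,
$$|\mu_t(a)|\le\sigma,\qquad \mathbb E_t e^{\lambda(r_t(a)-\mu_t(a))}\le e^{\lambda^2\sigma^2/2}.$$
Arms may be dependent. This covers the bounded, linear and stochastic models of [1]. The regret, and the mean regret against expert $i$, are
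$$R_T=\max_i\sum_t\langle\xi_{t,i},r_t\rangle-\sum_tY_t,\qquad \bar R_{T,i}=\sum_t\langle\xi_{t,i}-p_t,\mu_t\rangle .$$

Let $\mathcal R_\delta$ be the infimum of all $\rho$ for which a single player guarantees $\mathbb P(R_T>\sigma\rho)\le\delta$ for every $\sigma>0$ and every environment of scale $\sigma$. Define $\mathcal R_{\mathbb E}$ in the same way with the guarantee $\mathbb ER_T\le\sigma\rho$. Finally, let
$$\Psi_\delta(\chi)=\sqrt{dT\big(\chi\ln N+\ln(1/\delta)\sqrt\Lambda\big)}.$$
The letters $C,c$ denote positive universal constants that may change from line to line.

### 3.1 EXP4.SF Algorithm

**Algorithm 1 (EXP4.SF).** The inputs are an integer $k\ge1$ and numbers $Q>0$, $h\ge0$. Set $\gamma=\sqrt{Q/(dT)}$ and $G_{0,i}=B_{0,i}=D_0=0$. Write $\Phi_\eta(G)=\eta^{-1}\ln\big(N^{-1}\sum_ie^{\eta G_i}\big)$. For $t=1,\dots,T$:

1. Let $s_t$ be the $k$-th largest of $|Y_1|,\dots,|Y_{t-1}|$, divided by $\sqrt\Lambda$. Set $s_t=0$ if $t\le k$.
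2. Set $\eta_t=Q/D_{t-1}$, probabilities $w_{t,i}\propto e^{\eta_tG_{t-1,i}}$, and $\bar\xi_t=\sum_iw_{t,i}\xi_{t,i}$.
3. Call expert $i$ *protected* if $B_{t-1,i}<hs_t$. Set $\gamma_{t,i}=L\gamma$ if it is protected and $\gamma_{t,i}=\gamma$ otherwise.
4. Set $f_t(a)=\max\{\bar\xi_t(a),\max_i\gamma_{t,i}\xi_{t,i}(a)\}$ and $p_t=f_t/\|f_t\|_1$. Draw $A_t$ and observe $Y_t$.
5. For each expert compute
$$z_{t,i}=\frac{\xi_{t,i}(A_t)Y_t}{p_t(A_t)},\qquad v_{t,i}=\sum_a\frac{\xi_{t,i}(a)^2}{p_t(a)},\qquad b_{t,i}=\gamma s_tv_{t,i},$$
$$g_{t,i}=z_{t,i}+\min\{|z_{t,i}|,\eta_tz_{t,i}^2\}+b_{t,i}.$$
6. With $\bar z_t=\sum_iw_{t,i}z_{t,i}$, update $G_t=G_{t-1}+g_t$, $B_t=B_{t-1}+b_t$ and
$$D_t=D_{t-1}+\Phi_{\eta_t}(G_t)-\Phi_{\eta_t}(G_{t-1})-\bar z_t .$$

If $D_{t-1}=0$, then $\eta_t=\infty$. In that case $\Phi_\infty$ is the maximum, $w_t$ is uniform on the maximizers, and the minimum in step 5 equals $|z_{t,i}|$. Arms recommended by no expert are omitted from sums.

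Apart from maintaining an order statistic, a round takes $O(NK)$ operations. Multiplying all rewards by a positive constant leaves every $p_t$ unchanged.

The estimate $s_t$ rarely exceeds $5\sigma$, but it can be much smaller than $\sigma$. The bonus $b_{t,i}$ therefore covers only the far tail of the rewards, and the quadratic correction covers the rest. Protection gives an expert extra exploration until its accumulated bonus can absorb its estimation error.

### 3.2 Adversarial Contextual Bandit with Unbounded Rewards

Let $\chi=1$ if $N\le N_*/L^7$, and $\chi=\sqrt L$ otherwise. The main theorem is the following.

**Theorem 1.** Let $0<\delta\le1/2$. With inputs depending only on $K,N,T,\delta$, in every environment of any scale $\sigma$, EXP4.SF satisfies
$$\mathbb P\big(R_T>C\sigma\Psi_\delta(\chi)\big)\le\delta .$$
With the inputs for $\delta=1/2$, it also satisfies $\mathbb ER_T\le C\sigma\Psi_{1/2}(\chi)$.

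The proof splits the game at the time when $k$ rewards exceeding $\sigma/L$ in absolute value have been seen. Unseen rewards before that time account for the term $\ln(1/\delta)\sqrt\Lambda$, with no union bound over experts. Afterwards the bonus covers all rewards above $8\sigma\sqrt L$, which gives $\chi=\sqrt L$. Protection removes this factor whenever all experts can be protected cheaply.

Both values of $\chi$ are optimal.

**Theorem 2.** Fix $\varepsilon\in(0,1)$. Let $T\ge T_0(\varepsilon)$, $\delta\le0.01$ and $d\ln(N/\delta)\le T^{1-\varepsilon}$. If $N\le N_*/L^7$ or $N\ge N_*L$, then
$$c_\varepsilon\Psi_\delta(\chi)\le\mathcal R_\delta\le C\Psi_\delta(\chi),\qquad c_\varepsilon\Psi_{1/2}(\chi)\le\mathcal R_{\mathbb E}\le C\Psi_{1/2}(\chi),$$
where $c_\varepsilon>0$ depends only on $\varepsilon$.

The next benchmark shows that the extra factors are caused by the unknown scale, rather than by unboundedness.

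**Proposition 1.** If $\sigma$ is known and $\delta\le1/2$, a variant of EXP4.SF has $R_T\le C\sigma\sqrt{dT\ln(N/\delta)}$ with probability at least $1-\delta$.

### 3.3 Linear and Stochastic Contextual Bandits with Unbounded Rewards

**Theorem 3.** Let $0<\delta\le1/2$. Run EXP4.SF with $k=\lceil\ln(11/\delta)\rceil$, $Q=\ln N+k\sqrt\Lambda$ and $h=0$. For every $N$, each of the following holds with probability at least $1-\delta$.

(a) For a fixed expert $i$, $\bar R_{T,i}\le C\sigma\Psi_\delta(1)$.

(b) If a fixed expert $i$ satisfies $\sum_t\big(\max_a\mu_t(a)-\langle\xi_{t,i},\mu_t\rangle\big)\le F$, then
$$\sum_t\big(\max_a\mu_t(a)-\mu_t(A_t)\big)\le F+C\sigma\Psi_\delta(1).$$

(c) If the pairs $(\xi_t,\mu_t)$ are independent across rounds, then $R_T\le C\sigma\Psi_\delta(1)$.

Part (b) sharpens the cumulative regret theorem of [1]. Part (c) covers fixed policies with i.i.d. contexts, and linear rewards with contexts and advice chosen in advance. In these models the regret is $O(\sigma\sqrt{dT\ln N})$ whenever $\ln N\ge\ln(1/\delta)\sqrt{\ln T}$. This is the EXP4 rate for bounded rewards of known range.

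## Appendix A. Lower Bounds on Regret

Throughout this appendix, $T\ge T_0(\varepsilon)$, $\delta\le0.01$ and $d\ln(N/\delta)\le T^{1-\varepsilon}$. The principal lower bound is the following.

**Theorem 4.** If $N\ge N_*L$, then $\mathcal R_\delta\ge10^{-3}\sqrt{\varepsilon\, dT\ln N}\,(\ln\ln T)^{1/4}$.

The adversary hides many sources of large rewards and turns each one off as soon as the player sees it pay. Exactly the same observations arise in an environment of smaller scale, where exploration is expensive. The player must therefore explore so little that some sources are never found.

The other two bounds follow familiar lines. Part (a) below is the hidden-atom argument of [10, 13], measured in the sub-Gaussian scale. The rate in part (b) is essentially known [7, 8]. We prove both in the form and parameter range we need.

**Proposition 2.** (a) $\mathcal R_\delta\ge10^{-3}\sqrt{\varepsilon\,dT\ln(1/\delta)}\,\Lambda^{1/4}$. (b) $\mathcal R_\delta\ge c_\varepsilon\sqrt{dT\ln N}$.

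## Appendix B. Proof of results in Section 3

By scale invariance we take $\sigma=1$. Note that $\gamma dT=Q/\gamma=\sqrt{dTQ}$. The upper bounds follow from one tail estimate.

**Proposition 3.** Let $Q\ge\ln N+k\sqrt\Lambda$ and $1\le u\le\Lambda$. With probability at least $1-8e^{-uk}$, the bound $\bar R_{T,i}\le Cu^3Q/\gamma$ holds

(a) for one fixed $i$, if $h=0$;

(b) for all $i$, if $h=0$ and $Q\ge\sqrt L\ln N+k\sqrt\Lambda$;

(c) for all $i$, if $h=L^3\sqrt\Lambda\,Q/\gamma$ and $\gamma NL^6\sqrt\Lambda\le1$.

Since $\bar R_{T,i}\le2T$, we may assume that $\gamma d\le1$ and that $T$ exceeds a sufficiently large universal constant. Put $\ell=uk$.

### B.1 Preliminaries

A set of rounds $\mathcal T$ is *predictable* if membership of $t$ is determined before the draws of round $t$. For such a set and adapted variables $V_t$, Markov's inequality gives, with probability at least $1-e^{-y}$,
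$$\sum_{t\in\mathcal T}V_t\le y+\sum_{t\in\mathcal T}\ln\mathbb E_te^{V_t}.\tag{1}$$

A centered $1$-sub-Gaussian variable $X$ satisfies $\mathbb Ee^{X^2/4}\le\sqrt2$. Hence, for $r=r_t(a)$ or $r=Y_t$, and $y\ge0$,
$$\mathbb E_te^{r^2/8}\le2,\qquad \mathbb E_t\big[r^2\mathbf 1_{|r|>y}\big]\le32e^{-y^2/16}.\tag{2}$$

Let $e_t=\|f_t\|_1-1\ge0$. As $\sum_a\max_i\xi_{t,i}(a)\le d$, we have $e_t\le\gamma d$ in cases (a) and (b), and $e_t\le L\gamma d\le1$ in case (c). Thus $f_t/2\le p_t\le f_t$, and
$$\bar\xi_t\le2p_t,\qquad |z_{t,i}|\le\frac{2|Y_t|}{\gamma_{t,i}},\qquad b_{t,i}\le2s_t,\qquad\sum_iw_{t,i}v_{t,i}\le2d.\tag{3}$$
The last bound uses $\sum_iw_{t,i}\xi_{t,i}(a)^2\le\bar\xi_t(a)\max_i\xi_{t,i}(a)$. Moreover, $\mathbb E_tz_{t,i}=\langle\xi_{t,i},\mu_t\rangle$, and for every function $\varphi\ge0$,
$$\mathbb E_t\big[z_{t,i}^2\varphi(Y_t)\big]\le v_{t,i}\max_a\mathbb E_t\big[r_t(a)^2\varphi(r_t(a))\big].\tag{4}$$

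Call round $t$ *early* if fewer than $k$ of $|Y_1|,\dots,|Y_{t-1}|$ exceed $1/L$, and *late* otherwise. In late rounds, $s_t\ge1/(L\sqrt\Lambda)\ge1/\Lambda$. Define
$$H=\sum_{t\text{ early}}\mathbb E_t\big[|Y_t|\mathbf 1_{|Y_t|>1/L}\big].$$

### B.2 Four lemmas

Each lemma is stated on the good events of the preceding ones.

**Lemma 1.** With probability at least $1-3e^{-\ell}$, we have $\max_ts_t\le5$, $\max_t|Y_t|\le CuQ$ and $H\le CuQ$.

*Proof.* By (2) and a union bound over sets of $k$ rounds, the probability that $k$ observations exceed $5\sqrt\Lambda$ in absolute value is at most $(2T^{1-25/8})^k\le T^{-k}\le e^{-\ell}$. Similarly, $\max_t|Y_t|\le\sqrt{8(\ln(2T)+\ell)}\le CuQ$ except with probability $e^{-\ell}$.

Let $I_t=\mathbf 1_{|Y_t|>1/L}$. Then $\sum_{\text{early}}I_t\le k$ and $\ln\mathbb E_te^{-I_t}\le-\mathbb E_tI_t/2$. By (1), $\sum_{\text{early}}\mathbb E_tI_t\le2(k+\ell)\le4\ell$ except with probability $e^{-\ell}$. Splitting at $|Y_t|=4\sqrt\Lambda$ and using (2), each term of $H$ is at most $4\sqrt\Lambda\,\mathbb E_tI_t+32/T$. So $H\le16\ell\sqrt\Lambda+32\le CuQ$. ∎

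**Lemma 2.** We have $\max_iG_{T,i}-\sum_t\bar z_t\le2D_T$. Outside a further event of probability $e^{-\ell}$, $D_T\le C_1uQ/\gamma$ for a universal constant $C_1\ge4$.

*Proof.* Put $\Delta_t=D_t-D_{t-1}$. The increment $\Phi_{\eta_t}(G_t)-\Phi_{\eta_t}(G_{t-1})$ lies between $\langle w_t,g_t\rangle$ and $\max_ig_{t,i}$, also when $\eta_t=\infty$. Therefore
$$0\le\Delta_t\le6|Y_t|/\gamma+2s_t,$$
and $\eta_t$ is nonincreasing. Since $\Phi_\eta$ is nondecreasing in $\eta$, telescoping gives
$$D_T+\sum_t\bar z_t\ge\Phi_{\eta_{T+1}}(G_T)\ge\max_iG_{T,i}-\frac{\ln N}{Q}D_T .$$
This proves the first claim.

The rounds with $\eta_t>\gamma$ form an initial segment on which $D_{t-1}<Q/\gamma$. By Lemma 1, they contribute at most $Q/\gamma+\max_t\Delta_t\le CuQ/\gamma$ to $D_T$.

Now consider a round with $\eta_t\le\gamma$ and $s_t\le5$, which is a predictable condition. Set
$$\omega_i=\gamma(g_{t,i}-\bar z_t),\qquad U=\gamma^2\sum_iw_{t,i}(z_{t,i}^2+5v_{t,i}).$$
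The map $\eta\mapsto\eta^{-1}\ln\sum_iw_{t,i}e^{\eta g_{t,i}}$ is nondecreasing, so $e^{\gamma\Delta_t}\le\sum_iw_{t,i}e^{\omega_i}$. From (3) and $\bar z_t^2\le\sum_iw_{t,i}z_{t,i}^2$ we get
$$|\omega_i|\le6|Y_t|+10,\qquad\sum_iw_{t,i}\omega_i\le U,\qquad\sum_iw_{t,i}\omega_i^2\le30U .$$
Using $e^\omega\le1+\omega+\omega^2e^{|\omega|}$ and then (2)–(4),
$$\mathbb E_te^{\gamma\Delta_t}\le1+C\,\mathbb E_t\big[Ue^{6|Y_t|}\big]\le1+C\gamma^2d .$$
By (1), these rounds contribute at most $(CQ+\ell)/\gamma\le CuQ/\gamma$, except with probability $e^{-\ell}$. ∎

**Lemma 3.** Outside a further event of probability $3e^{-\ell}$,
$$\sum_t\langle\xi_{t,i},\mu_t\rangle-G_{T,i}\le Cu^3Q/\gamma$$
for the fixed $i$ in case (a), and for all $i$ in cases (b) and (c).

*Proof.* Define the deterministic numbers $\lambda=\gamma/(C_1u)\le\gamma/4$ and $x=8\sqrt L\le L$. By Lemma 2, $\eta_t\ge\lambda$ for all $t$. Let $\ell'=\ell$ in case (a) and $\ell'=\ell+\ln N$ otherwise, so that $\ell'\le uQ$.

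For every real $X$,
$$\exp\big(-X-\min\{|X|,X^2\}\big)\le1-X\mathbf 1_{X\le1/2}.$$
On $[-1,1/2]$ this is $\ln(1-X)\ge-X-X^2$. Elsewhere the left side is at most $1$ and the right side is at least $1$.

Fix $0<\nu\le\lambda$ and a predictable set $\mathcal T$. Apply (1) to $V_t=-X-\min\{|X|,X^2\}$ with $X=\nu z_{t,i}$. Because $\eta_t\ge\nu$, outside an event of probability $e^{-\ell'}$ we obtain
$$\sum_{t\in\mathcal T}\big(\langle\xi_{t,i},\mu_t\rangle-g_{t,i}\big)\le\frac{\ell'}\nu+\sum_{t\in\mathcal T}(\beta_t-b_{t,i}),\qquad\beta_t=\mathbb E_t\big[z_{t,i}\mathbf 1_{\nu z_{t,i}>1/2}\big].\tag{5}$$
We use (5) on three sets:

- the early rounds $\mathcal T_1$, with $\nu=\lambda$;
- the late rounds $\mathcal T_2$ in which $i$ is protected, with $\nu=\lambda$;
- the remaining rounds $\mathcal T_3$, with $\nu=\lambda/x$.

On $\mathcal T_1$, (3) shows that $\nu z_{t,i}>1/2$ implies $|Y_t|>1$. Thus $\sum_{\mathcal T_1}\beta_t\le2H/\gamma$. On $\mathcal T_2$ and $\mathcal T_3$ it implies $|Y_t|>x$. By (2), (4) and $s_t\ge1/\Lambda$,
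$$\beta_t\le2\nu\,\mathbb E_t\big[z_{t,i}^2\mathbf 1_{|Y_t|>x}\big]\le\frac\gamma2v_{t,i}\cdot32\Lambda^{-4}\le\frac{b_{t,i}}2 .$$
Add the three inequalities, with a union bound over $i$ in cases (b) and (c):
$$\sum_t\langle\xi_{t,i},\mu_t\rangle-G_{T,i}\le\frac{2H}\gamma+\frac{2\ell'}\lambda+\frac{x\ell'}\lambda\mathbf 1_{\mathcal T_3\ne\emptyset}-\frac{B_{T,i}}2 .$$

The first two terms are at most $Cu^2Q/\gamma$. In cases (a) and (b) we have $x\ell'\le8uQ$, so the third term obeys the same bound.

In case (c), the third term is at most $8C_1\sqrt L\,u^2Q/\gamma$, which suffices if $u\ge\sqrt L$. If $u<\sqrt L$ and $\mathcal T_3\neq\emptyset$, then $i$ is unprotected in some late round. For large $T$ this gives
$$\frac{B_{T,i}}2\ge\frac h{2L\sqrt\Lambda}=\frac{L^2Q}{2\gamma}\ge\frac{8C_1L^{3/2}Q}\gamma,$$
so the last term cancels the third. ∎

**Lemma 4.** $\sum_t\langle\bar\xi_t-p_t,\mu_t\rangle\le CuQ/\gamma$.

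*Proof.* We have $\|\bar\xi_t-p_t\|_1\le\|\bar\xi_t-f_t\|_1+\|f_t-p_t\|_1=2e_t$. In cases (a) and (b), the sum is therefore at most $2\gamma dT$.

Consider case (c). Note that $|\bar\xi_t(a)-p_t(a)|\le p_t(a)$ and
$$|\mu_t(a)|\le1/L+\mathbb E_t\big[|r_t(a)|\mathbf 1_{|r_t(a)|>1/L}\big].$$
Since $e_t\le L\gamma d$, the early rounds contribute at most $2\gamma dT+H$.

In a late round, either $f_t(a)-\bar\xi_t(a)\le\gamma\max_i\xi_{t,i}(a)$, or $f_t(a)=L\gamma\xi_{t,i}(a)$ for a protected $i$. In the second case, $f_t(a)\le L^2\gamma^2\xi_{t,i}(a)^2/p_t(a)$ because $p_t\le f_t$. Summing over arms,
$$e_t\le\gamma d+L^2\gamma\sum_{i\text{ protected}}b_{t,i}/s_t .$$

The late values $s_t\in[1/\Lambda,5]$ lie in at most $CL$ intervals of the form $[s,2s)$. Fix one interval and one expert. In the last round in which the expert is protected and $s_t\in[s,2s)$, we have $B_{t,i}\le2sh+4s$. Hence $b_{t,i}/s_t$ sums to at most $2h+4\le6h$ over all such rounds. Consequently
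$$\sum_{t\text{ late}}e_t\le\gamma dT+CL^3\gamma Nh=\frac Q\gamma+CL^6\sqrt\Lambda\,NQ\le\frac{CQ}\gamma .\qquad∎$$

### B.3 Proof of Proposition 3

Write
$$\bar R_{T,i}=\Big(\sum_t\langle\xi_{t,i},\mu_t\rangle-G_{T,i}\Big)+\Big(G_{T,i}-\sum_t\bar z_t\Big)+\sum_t\big(\bar z_t-\langle\bar\xi_t,\mu_t\rangle\big)+\sum_t\langle\bar\xi_t-p_t,\mu_t\rangle .$$
Lemmas 3, 2 and 4 bound the first, second and fourth terms. Since $\bar z_t=Y_t\bar\xi_t(A_t)/p_t(A_t)$ and the ratio lies in $[0,2]$, the third term is a martingale whose increments have variance proxy $8$. By (1), it is at most $4\sqrt{T\ell}\le4uQ/\gamma$ except with probability $e^{-\ell}$. The failure probabilities sum to $8e^{-\ell}$. ∎

### B.4 Proof of Theorem 1

Let $k=\lceil\ln(11/\delta)\rceil$. Observe that $N\le N_*$ implies $N^2\le NT$, and so $\ln N\le\Lambda$.

If $N\le N_*/L^7$ and $k\le\sqrt{\Lambda L}$, choose $Q=\ln N+k\sqrt\Lambda$ and $h=L^3\sqrt\Lambda\,Q/\gamma$. For large $T$ we have $Q\le\Lambda L^2$. Thus $\gamma NL^6\sqrt\Lambda\le NL^7/N_*\le1$, and Proposition 3(c) applies. Bounded $T$ is covered by $\bar R_{T,i}\le2T$.

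Otherwise, choose $Q=\sqrt L\ln N+k\sqrt\Lambda$ and $h=0$, and use Proposition 3(b). If $\chi=1$ in this case, then $k>\sqrt{\Lambda L}$, so $Q\le2k\sqrt\Lambda$.

In both cases $Q/\gamma\le C\Psi_\delta(\chi)$. Next,
$$R_T\le\max_i\bar R_{T,i}+\max_i\sum_t\langle\xi_{t,i},r_t-\mu_t\rangle+\sum_t\big(\langle p_t,\mu_t\rangle-Y_t\big).\tag{6}$$
The increments in the two sums have variance proxies $1$ (by Jensen's inequality) and $2$. Except with probability $2e^{-k}$, the last two terms total at most $C\sqrt{T(\ln N+k)}$. Taking $u=1$ proves the high-probability bound.

For the expectation, integrate Proposition 3 over $1\le u\le\Lambda$, and use $\max_i\bar R_{T,i}\le2T$ on the remaining event of probability at most $8/T$. This gives $\mathbb E\max_i\bar R_{T,i}\le CQ/\gamma$. The last two terms of (6) have total expectation at most $\sqrt{2T\ln N}$. ∎

### B.5 Proof of Proposition 1

Use the same $k$, with $Q=\ln N+k$, $h=0$, $s_t\equiv\sigma=1$ and $D_0=Q/\gamma$. Then $\eta_t\le\gamma$ throughout, so the proof of Lemma 2 with $u=1$ does not need Lemma 1. Apply (5) to all rounds with $\nu=\lambda/8$ and $\ell'=Q$. Since $32e^{-4}\le1$, we again have $\beta_t\le b_{t,i}/2$. The exploration cost is at most $2\gamma dT$. The decomposition in B.3 and inequality (6) complete the proof. ∎

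### B.6 Proof of Theorem 3

Part (a) is Proposition 3(a) with $u=1$. Part (b) follows from it and Azuma's inequality for $\sum_t(\langle p_t,\mu_t\rangle-\mu_t(A_t))$.

For (c), let $i^\circ$ maximize $\mathbb E\sum_t\langle\xi_{t,i},\mu_t\rangle$. By Hoeffding's inequality, all $N$ sums are within $\sqrt{2T(\ln(2N)+k)}$ of their means, except with probability $e^{-k}$. Then $\max_i\bar R_{T,i}\le\bar R_{T,i^\circ}+C\sqrt{TQ}$. Apply Proposition 3(a) to $i^\circ$ and use (6). The total failure probability is at most $11e^{-k}\le\delta$. ∎

## Appendix C. Proof of results in Appendix A

### C.1 Preliminaries

The Kearns–Saul inequality (see [17]) states that, for $X\sim\mathrm{Ber}(q)$,
$$\mathbb Ee^{\lambda(X-q)}\le\exp\Big(\frac{(1-2q)\lambda^2}{4\ln((1-q)/q)}\Big).$$
For $q<1/2$ the exponent is at most $\lambda^2/(4\ln(1/q))$. Hence, for all $q'\le q<1/2$,
$$-1+M\,\mathrm{Ber}(q')\ \text{ has scale }\ M/\sqrt{\ln(1/q)},\quad\text{if this number is at least }1.\tag{7}$$
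We call a success a *spike*. We also use the standard fact that a binomial variable is at least the integer part of its mean with probability at least $1/2$.

The *transcript* is $(A_t,Y_t)_{t\le T}$. An environment may draw hidden variables before round 1. These belong to the conditioning in $\mathbb E_t$, but not to the transcript.

Two of the constructions share the following design. Time is split into $m$ stages, each containing $J$ disjoint *cells*. A cell consists of an arm other than arm 1 and a block of $W$ rounds. Arm 1 always pays $0$, and the other arms pay $-1$ outside the cells. For every choice of at most one cell per stage, one expert plays those cells and otherwise plays arm 1. This requires $(J+1)^m\le N$, and any remaining experts are duplicates. The advice is thus fixed in advance.

Each cell will have its own independent randomness and will react only to its own observations. The likelihood of a transcript therefore factorizes over cells. In particular, the total rewards of the cells are conditionally independent given the transcript.

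**Lemma 5.** Let $V>0$. Suppose that, given the transcript, at least half of the cells each have total reward at least $V$ with probability at least $20/J$. Then the best expert earns at least $mV/6$ with conditional probability at least $0.98$.

*Proof.* At least $m/3$ stages contain at least $J/4$ such cells. Each of these stages lacks a cell with total at least $V$ with probability at most $e^{-5}$. By Markov's inequality, more than half of them do so with probability at most $2e^{-5}<0.02$. Take the expert that selects such a cell wherever one exists and plays arm 1 elsewhere. ∎

### C.2 Proof of Theorem 4

Here $N>d$, so $d=K$. Suppose that a player achieves $\rho=10^{-3}\sqrt{\varepsilon KT\ln N}\,L^{1/4}$.

*Parameters.* Set
$$\pi=T^{-\varepsilon/8},\qquad M=\sqrt{\ln(1/\pi)},\qquad q=8/M,\qquad n=M^3/16,$$
$$m=\Big\lfloor\frac{\ln N}{\ln(N_*L)}\Big\rfloor,\qquad W=\Big\lfloor\frac{(K-1)Tn}{24\rho}\Big\rfloor,\qquad J=(K-1)\Big\lfloor\frac T{mW}\Big\rfloor .$$
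A stage has $\lfloor T/(mW)\rfloor$ blocks, each carrying $K-1$ cells.

For large $T$ we have $q<1/2$ and $(1-q)^n\ge e^{-2qn}=\pi$. Also $\ln N\ge\Lambda/3$ and $\ln N/(2\Lambda)\le m\le3\ln N/\Lambda$. Since $K\ln N\le T^{1-\varepsilon}$, both $W$ and $T/(mW)$ exceed $2T^{\varepsilon/3}$. It follows that
$$mJ\ge\frac{12\rho}n,\qquad W\ge\frac{KTn}{96\rho},\qquad T^{\varepsilon/3}\le J\le\frac{48\rho}{mn}=O_\varepsilon\big(N_*L^{1/4}\big).$$
Thus $J+1\le N_*L$ and $(J+1)^m\le N$, as required.

*The first environment.* Each cell is independently *hot* with probability $\pi$. A hot cell pays $-1+M\,\mathrm{Ber}(q)$ in each round until the player first observes one of its spikes, and pays $-1$ afterwards. Other cells pay $-1$. By (7), the scale is $\sigma=M/\sqrt{\ln(1/q)}$.

After $j$ pulls without a spike, the posterior probability that a cell is hot is
$$\pi_j=\frac{\pi(1-q)^j}{1-\pi+\pi(1-q)^j}\le\pi .$$

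*The second environment.* A cell pulled $j$ times without a spike pays $-1+M\,\mathrm{Ber}(q\pi_j)$. After an observed spike it pays $-1$. By (7), the scale is $1$. By induction on $t$, the transcript has the same law in both environments.

*The player explores little.* Let $I$ count the pulls outside arm 1, and let $S$ count the observed spikes. The player earns $MS-I$, so $R_T\ge I-MS$. Given the preceding transcript, each of the $I$ pulls shows a spike with probability at most $\pi$. Hence
$$\mathbb Ee^{S-2\pi I}\le1.\tag{8}$$
By (8) and the guarantee in the second environment, with probability at least $0.9$,
$$S\le2\pi I+3\qquad\text{and}\qquad I-MS\le\rho .$$
This event depends only on the transcript, so it has the same probability in the first environment. For large $T$, we have $2\pi M\le1/2$ and $6M\le\rho$. On the event, therefore, $I\le3\rho$ and the player earns at most $3M$.

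Call a cell *quiet* if it was pulled at most $n$ times and showed no spike. At most $3\rho/n\le mJ/4$ cells have more than $n$ pulls. At most $6\pi\rho+3\le\pi n\,mJ/2+3\le mJ/4$ cells showed a spike. So at least half of the cells are quiet.

*Some expert earns much.* Work in the first environment and condition on such a transcript. A quiet cell is hot with probability at least $\pi(1-q)^n\ge\pi^2$. If it is hot, it was never turned off, and it has at least $W-n$ unobserved rounds with independent spikes. With probability at least $1/2$, these contain at least $\lfloor(W-n)q\rfloor\ge Wq/2$ spikes. Its total reward is then at least $MWq/2-W=3W$.

Since $\pi^2/2\ge20/J$, Lemma 5 applies with $V=3W$. Hence $R_T\ge mW/2-3M\ge mW/4$ with probability at least $0.8$. The guarantee in the first environment forces $\sigma\rho\ge mW/4$. Using $n/M=\varepsilon\Lambda/128$ and $\ln(1/q)\ge L/4$, we obtain
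$$\rho^2\ge\frac14\cdot\frac{\ln N}{2\Lambda}\cdot\frac{KT}{96}\cdot\frac{\varepsilon\Lambda}{128}\cdot\frac{\sqrt L}2>5\cdot10^{-6}\,\varepsilon KT\sqrt L\,\ln N .$$
This contradicts the choice of $\rho$. ∎

### C.3 Proof of Proposition 2

**(a)** Suppose that a player achieves $\rho=10^{-3}\sqrt{\varepsilon dT\ln(1/\delta)}\,\Lambda^{1/4}$. Use constant experts for arms $1,\dots,d$.

First let arm 1 pay $0$ and all other arms pay $-1$. With probability at least $0.99$, there are at most $\rho$ pulls outside arm 1. By averaging, some arm $j\in\{2,\dots,d\}$ is pulled at most $n=2\rho/(d-1)$ times with probability at least $1/4$.

Now change the reward of arm $j$ to $-1+M\,\mathrm{Ber}(q)$, where $M=T^2$ and $q=\ln(1/\delta)/(4n)$. For large $T$, we have $n\le T/2$ and $8/T\le q\le T^{-\varepsilon/4}$. By (7), the scale is $\sigma=M/\sqrt{\ln(1/q)}\ge T$.

The probability that arm $j$ is pulled at most $n$ times and shows no spike is at least $(1-q)^n/4\ge\sqrt\delta/4$. Given such a transcript, the unobserved rounds contain at least $\lfloor Tq/2\rfloor$ spikes with probability at least $1/2$. Hence $R_T\ge MTq/4$ with probability at least $\sqrt\delta/8>\delta$.

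The guarantee forces $\rho\ge(Tq/4)\sqrt{\ln(1/q)}$. This yields $\rho^2\ge dT\ln(1/\delta)\sqrt{\varepsilon\Lambda}/128$, a contradiction.

**(b)** By (a), we may assume $\ln N\ge\sqrt\Lambda$. The environments below have rewards in $[-1,1]$, and so have scale $1$. In them, every pull has nonpositive mean given the preceding transcript. Therefore
$$\mathbb E\Big(\sum_tY_t\Big)^+\le\sqrt T,\tag{9}$$
and the player earns at most $10\sqrt T$ with probability at least $0.9$. It suffices to show that the best expert earns $c\sqrt{dT\ln N}$ with probability at least $1/2$. Let $d_0$ be a sufficiently large universal constant.

If $d\le d_0$, take $m=\lfloor\log_2N\rfloor$, $J=1$ and $W=\lfloor T/m\rfloor$, and let the cells pay independent fair signs. The best expert earns the sum of the positive parts of $m$ independent random walks. This sum has mean at least $cm\sqrt W$ and variance at most $T$, so Chebyshev's inequality gives the claim.

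If $d>d_0$, take
$$m=\lfloor\ln N/\ln d\rfloor,\quad J=d-1,\quad W=\lfloor T/m\rfloor,\quad n=4W/J,\quad\theta^2=\frac{\ln d}{12n}\le T^{-\varepsilon}.$$
Each cell is independently hot with probability $1/100$. It pays signs of mean $\theta$ if hot, and of mean $-\theta$ otherwise. If its observed rewards sum to $Z$, its posterior odds of being hot are $\frac1{99}\big(\frac{1+\theta}{1-\theta}\big)^Z$. Once these odds exceed $1$, the cell is turned off and pays fair signs. This ensures the nonpositive means used in (9).

For a cell that is not hot, Ville's inequality bounds the probability of being turned off by $1/99$. Kolmogorov's inequality bounds the probability that $Z$ falls below $-2n\theta$ within $n$ pulls by $1/(n\theta^2)=12/\ln d$. So any given cell is hot, is turned off, or falls that low with probability at most $0.05$. By Markov's inequality, with probability at least $0.8$ this happens to at most a quarter of the cells.

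At most a quarter of the cells receive more than $n$ pulls. Thus, with probability at least $0.8$, half of the cells have at most $n$ pulls, are never turned off, and end with $Z\ge-2n\theta$.

Given the transcript, such a cell has odds at least $e^{-6n\theta^2}/99$, so it is hot with probability at least $1/(100\sqrt d)$. If it is hot, Chebyshev's inequality shows that its unobserved rewards sum to at least $W\theta/2$ with probability at least $1/2$. Its total is then at least $W\theta/2-2n\theta\ge W\theta/4$. Since $1/(200\sqrt d)\ge20/J$, Lemma 5 gives an expert earning $mW\theta/24\ge c\sqrt{dT\ln N}$, with overall probability at least $0.78$. ∎

### C.4 Proof of Theorem 2

The upper bounds are Theorem 1. The lower bound on $\mathcal R_\delta$ is the largest of those in Proposition 2 and, when $N\ge N_*L$, Theorem 4.

For the expectation, note that every environment above satisfies $\mathbb ER_T^-\le\sigma\sqrt T$:

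- In C.2, $R_T\ge-M(S-2\pi I)$, so (8) gives $\mathbb ER_T^-\le M$.
- In C.3(a), $R_T\ge0$ in the first environment, and $R_T\ge-T\ge-\sigma$ in the second, by comparison with arm $j$.
- In C.3(b), the bound follows from (9).

Suppose that a player has $\mathbb ER_T\le\sigma\rho'$ at every scale. By Markov's inequality, $\mathbb P\big(R_T>100\sigma(\rho'+\sqrt T)\big)\le0.01$ in all these environments. The preceding proofs use the guarantee nowhere else, so $100(\rho'+\sqrt T)\ge c_\varepsilon\Psi_{0.01}(\chi)$. Since $\Psi_{0.01}(\chi)\ge\sqrt T\,\Lambda^{1/4}$, the claim follows for large $T$. ∎

## Appendix D. Contribution

### D.1 Upper Bounds

The table lists high-probability bounds for sub-Gaussian rewards with $\sigma=1$, up to constants.

| Result | Experts | Scale-free | Regret |
|---|---|---|---|
| Xu and Klabjan [1] | yes | no | $K^{3/2}\sqrt{NT\ln(NT/\delta)}\,\ln T$ |
| [3, 4] with truncation | yes | no | $\sqrt{KT\ln(N/\delta)\ln(KT/\delta)}$ |
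| Chen and Zhang [12] | no | yes | $\sqrt{KT\ln(K/\delta)\ln(KT/\delta)}$ |
| Theorem 1 | yes | yes | $\sqrt{dT\big(\chi\ln N+\ln(1/\delta)\sqrt{\ln T}\big)}$ |

### D.2 Lower Bounds

Theorem 2 shows that the last row cannot be improved by more than a constant factor in its stated range. Theorems 3 and 4, together with Proposition 1, show that the factor $(\ln\ln T)^{1/4}$ needs both an adaptive adversary and an unknown scale.

In the window $N_*/L^7<N<N_*L$, our upper and lower bounds may differ by a factor of order $(\ln\ln T)^{1/4}$, and the shape of the transition there remains open. The lower bounds require a very large $T$, and we have not optimized constants. We make no claims about the reinforcement learning extension in [1].
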